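\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newenvironment{pf}{\par\noindent\textit{Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\title{Fiscal feedback alone can create tipping points on lattices: hysteresis thresholds and $\beta<1$ for the one-dimensional contact process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}\maketitle

\begin{abstract}
An enforcement budget drawn from current revenue shrinks as evasion spreads. Meacci, Mu\~noz and Nu\~no showed that in a well-mixed population this feedback gives no hysteresis unless the budget also changes incentives. We show that their conclusion fails when individuals imitate their nearest neighbours on a lattice. We study policing alone, without fines, education or spontaneous cheating, in the limit of a large population. In every dimension $d$ there is a band of bistable budgets if imitation is at least $16d^2$ times faster than spontaneous drop-out. On a ring there is such a band at every positive drop-out rate for which cheating persists without police. The latter follows from our main theorem: the survival probability of the nearest-neighbour contact process on $\ZZ$ is at least $c\,\eps^{1-\kappa}$ at distance $\eps$ from the critical point on the supercritical side, for some $c,\kappa>0$. This improves the mean-field bound $\beta\le1$ on the order-parameter exponent to a strict inequality.
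\end{abstract}

\section{Introduction}

Tax inspectors are paid by taxpayers, and ticket inspectors by passengers who buy tickets. Population models of cheating that include this dependence go back to Nu\~no, Herrero and Primicerio~\cite{NHP}. Meacci, Mu\~noz and Nu\~no~\cite{MMN} (hereafter MMN) asked when it makes a society bistable, so that a budget which sustains compliance cannot restore it. In their well-mixed model, fines or education financed from revenue can have this effect, but the mere removal of cheaters by the police cannot. The reason is an exact cancellation: removal and imitation are both proportional to the product of the fractions of cheaters and of payers. MMN list spatial structure among the extensions left open.

Spatial structure breaks this cancellation. Revenue is collected from everybody, whereas behaviour is copied from neighbours, and the neighbours of a cheater often cheat already. We ask whether this suffices to create a tipping point. We work with the stochastic lattice model itself, without a moment closure. For a constant removal rate this model is the contact process~\cite{Harris}, and the question turns out to be how steeply its stationary density rises from the critical point.

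Abrupt transitions caused by global feedback have been found by mean-field analysis and simulation, for epidemics with a healing budget~\cite{Bottcher} and for socially reinforced contagion~\cite{ZhangCui}. In those models the jump is already present in the mean-field equations. Closer to our mechanism is an observation of Bashan et al.~\cite{Bashan} on interdependent lattices: an order parameter with infinite slope lets an arbitrarily weak global coupling produce a jump. To use this observation one has to prove that the slope is infinite.

The density of the contact process is expected to behave as $\eps^\beta$ at distance $\eps$ from criticality, with $\beta\approx0.276$ in one dimension~\cite{MD}. The differential inequalities of Aizenman and Barsky~\cite{AB}, extended to continuous time in~\cite{BG91,AJ}, give a linear lower bound, that is, $\beta\le1$. For unoriented planar percolation, Kesten and Zhang~\cite{KZ} proved $\beta<1$ in 1987. For oriented percolation in one space dimension there are scaling inequalities~\cite{DT}, the box-crossing theorem of Duminil-Copin, Tassion and Teixeira~\cite{DTT}, and a hyperscaling relation~\cite{Sakai18}. To our knowledge, however, the exponent $1$ had not been improved for the contact process.

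We write $\lambda$ for the imitation rate, $\mu>0$ for the drop-out rate and $\delta_c$ for the critical recovery rate of the contact process. For nearest-neighbour imitation, policing alone and a large population, we prove the following.
\begin{enumerate}
\item For $\mu<\delta_c$, the budgets that maintain and that restore compliance are given by exact formulas in terms of the survival probability of the contact process. They yield a necessary and sufficient condition for hysteresis (Proposition~\ref{prop:dyn} and Theorem~\ref{thm:crit}).
\item In every dimension $d$, hysteresis occurs if $\lambda\ge16d^2\mu$. The ratio of the two budgets is at most $\lambda/\delta_c$ and tends to this value as $\mu\to0$ (Theorem~\ref{thm:alld}).
\item In one dimension, the survival probability is bounded below by a power of the distance to criticality with exponent strictly less than one (Theorem~\ref{thm:beta}). Consequently the ring has hysteresis for every $\mu<\delta_c$ (Corollary~\ref{cor:ring}).
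\end{enumerate}
The last conclusion is false in sufficiently high dimension (Remark~\ref{rem:high}). We expect it to hold for $d=2,3$, but do not prove this.

\section{Model}\label{sec:model}

\subsection{The well-mixed model of MMN}

Let $y$ be the fraction of cheaters and $u\in[0,1]$ the common wealth, divided by its value under full compliance. Without fines, education or spontaneous cheating, the equations of MMN are
\begin{equation}\label{eq:mmn}
\dot y=\lambda y(1-y)-(\mu+Du)\,y,\qquad \dot u=\rho\,(1-y-u).
\end{equation}
Here $\rho>0$ is the rate at which wealth is spent. The policy is the enforcement strength $D>0$, the detection rate that a fully compliant society finances; we also call it the budget. For every $D$, system (\ref{eq:mmn}) has a single attractor, which is free of cheaters if and only if $D\ge\lambda-\mu$~\cite[Corollary~1]{MMN}.

\subsection{Imitation of neighbours}

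We place $N$ individuals on a $d$-dimensional discrete torus of side $N^{1/d}$. We keep the revision rule of MMN, except that a reviser observes one of its $2d$ neighbours. Thus a payer starts cheating at rate $\lambda/(2d)$ times its number of cheating neighbours. A cheater resumes paying at rate $\mu+Du_N(t)$, where
\[
\dot u_N=\rho\,(1-y_N-u_N)
\]
and $y_N$ is the fraction of cheaters on the whole torus. Initially the individuals cheat independently with probability $y_0$, and $u_N(0)=u_0\in[0,1]$.

\subsection{The contact process}

If the rate $\mu+Du_N$ is replaced by a constant \emph{recovery rate} $\delta>0$, and the torus by $\ZZ^d$, the cheaters form a contact process. Let $\xi_t$ be the set of cheaters when $\xi_0=\{0\}$, and put
\[
\theta_t(\delta)=\PP(\xi_t\neq\emptyset),\qquad \theta(\delta)=\lim_{t\to\infty}\theta_t(\delta).
\]
We use three groups of classical facts~\cite{Liggett85,Liggett99}.

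\emph{Phase transition.} There is $\delta_c=\delta_c(d,\lambda)$ such that $\theta(\delta)>0$ if and only if $\delta<\delta_c$, and $\theta$ is continuous; the critical case is due to~\cite{BG90}. On survival, $|\xi_t|\to\infty$ almost surely.

\emph{Monotonicity and duality.} Raising the recovery rate, even in a time-dependent way, makes the set of cheaters stochastically smaller. From any initial state, a given site cheats at time $t$ with probability at most $\theta_t$. From independent initial states of density $y_0>0$, this probability is $y(t)=\EE[1-(1-y_0)^{|\xi_t|}]$, so that
\begin{equation}\label{eq:dual}
y_0\,\theta\le y(t)\le\min\{\theta_t,\;y_0e^{\lambda t}\},\qquad \lim_{t\to\infty}y(t)=\theta .
\end{equation}

\emph{Explicit bounds.} Comparison with a branching process gives $1-\theta(\delta)\ge\delta/\lambda$ for $\delta\le\lambda$. The bounds of Harris~\cite{Harris} and of Holley and Liggett~\cite{HL} read, in our units and in every dimension,
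\begin{equation}\label{eq:HL}
\frac\lambda4\le\delta_c\le\lambda\Bigl(1-\frac1{2d}\Bigr),\qquad
\theta(\delta)\ge\frac12+\sqrt{\frac14-\frac\delta\lambda}\quad\text{for }\delta\le\frac\lambda4 .
\end{equation}

If $\mu\ge\delta_c$, cheating disappears without any police. From now on we assume $0<\mu<\delta_c$.

\section{Reduction and long-time dynamics}\label{sec:reduction}

In a large population the wealth becomes deterministic, although neighbours remain correlated.

\begin{prop}\label{prop:limit}
For each $(y_0,u_0)\in[0,1]^2$ there is a unique continuous pair $(y,u)$ with values in $[0,1]^2$ such that $u(0)=u_0$, $\dot u=\rho(1-y-u)$, and $y(t)$ is the density of the contact process on $\ZZ^d$ with recovery rate $\mu+Du(t)$ and independent initial states of density $y_0$. For every $t$, $(y_N(t),u_N(t))\to(y(t),u(t))$ in $L^1$ as $N\to\infty$.
\end{prop}

\begin{pf}
Couple two populations driven by wealths $u$ and $u'$, using the same initial state and the same imitation events, and matching recoveries as far as possible. A disagreement can arise only by imitation of a site of disagreement or by an unmatched recovery. The expected density $e$ of disagreements therefore satisfies
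\begin{equation}\label{eq:couple}
e(t)\le\int_0^t\bigl(\lambda e(s)+D\,\EE|u(s)-u'(s)|\bigr)\,ds .
\end{equation}
For deterministic $u,u'$ this gives $|y(t)-y'(t)|\le De^{\lambda t}\int_0^t|u-u'|$, and Picard iteration yields existence and uniqueness.

Let $\bar y_N$ be the cheater fraction on the torus when the population is driven by the limit $u$. The state of a site at time $t$ is determined by the randomness within distance $R$ of it, except with a probability that vanishes as $R\to\infty$, uniformly in $N$. Hence the mean of $\bar y_N(t)$ tends to $y(t)$ and its variance to zero. Coupling this population with the true one, we have (\ref{eq:couple}) with $u'=u_N$, together with
\[
\EE|u_N(t)-u(t)|\le\rho\int_0^t\bigl(e(s)+\EE|\bar y_N(s)-y(s)|\bigr)\,ds .
\]
Gronwall's inequality completes the proof.
\end{pf}

We call $(y,u)$ the solution from $(y_0,u_0)$. The society is \emph{bistable} if all solutions from a neighbourhood of full compliance $(0,1)$ converge to it, while some other solution has $\liminf y>0$. There is \emph{hysteresis} if the society is bistable for all $D$ in a nonempty open interval. Define the maintenance and rescue budgets
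\begin{equation}\label{eq:budgets}
D_T=\delta_c-\mu,\qquad D_R=\max_{\mu\le\delta\le\delta_c}\frac{\delta-\mu}{1-\theta(\delta)}\ \ge D_T .
\end{equation}

\begin{prop}\label{prop:dyn}
Let $0<\mu<\delta_c$.
\begin{enumerate}
\item[(i)] If $D<D_T$, every solution with $y_0>0$ has $\liminf y>0$.
\item[(ii)] If $D>D_T$, all solutions from a neighbourhood of $(0,1)$ converge to $(0,1)$.
\item[(iii)] If $D<D_R$, all solutions from a neighbourhood of $(1,0)$ have $\liminf y\ge1-D_T/D_R$.
\item[(iv)] If $D>D_R$, every solution converges to $(0,1)$.
\end{enumerate}
\end{prop}

\begin{pf}
(i) The recovery rate is at most $\mu+D<\delta_c$, so $\liminf y\ge\theta(\mu+D)>0$ by (\ref{eq:dual}).

(ii) Choose $u_1<1$ with $\delta_1=\mu+Du_1>\delta_c$, and let $u_0>u_1$. As long as $u\ge u_1$, we have $y(t)\le\min\{\theta_t(\delta_1),y_0e^{\lambda t}\}$. If $y_0$ is small, this is less than $1-u_1$ for all $t$. Then $\dot u>0$ at the first time when $u=u_1$, which is impossible. So the bound on $y$ holds forever, $y\to0$ and $u\to1$.

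(iii) Let $\delta_1$ attain the maximum in (\ref{eq:budgets}) and put $u_1=(\delta_1-\mu)/D>1-\theta(\delta_1)$. Take $u_0<u_1$, and $y_0>0$ with $1-y_0\theta(\delta_1)<u_1$. As long as $u\le u_1$, we have $y\ge y_0\theta(\delta_1)$, so $u$ cannot reach $u_1$. By (\ref{eq:dual}),
\[
\liminf y\ge\theta(\delta_1)=1-(\delta_1-\mu)/D_R\ge1-D_T/D_R .
\]

(iv) Put $\underline u=\liminf u$ and $\delta=\mu+D\underline u$. The recovery rate eventually exceeds every $\delta'<\delta$, so $\limsup y\le\theta(\delta)$ by continuity of $\theta$. The equation for $u$ gives $\underline u\ge1-\theta(\delta)$, that is, $\delta-\mu\ge D(1-\theta(\delta))$. Since $D>D_R$, this forces $\delta>\delta_c$. Hence $y\to0$ and $u\to1$.
\end{pf}

When $D_R>D_T$, the transition of a collapsed society is discontinuous: its long-run cheater fraction falls from at least $1-D_T/D_R$ to zero as $D$ passes $D_R$.

\section{When does policing alone create hysteresis?}\label{sec:criterion}

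The answer depends on a single number, the largest slope of a chord of $\theta$ that ends at the critical point:
\[
\Sigma=\sup_{0<\delta<\delta_c}\frac{\theta(\delta)}{\delta_c-\delta}\in(0,\infty].
\]

\begin{thm}\label{thm:crit}
Let $0<\mu<\delta_c$. There is hysteresis if and only if $\mu<\delta_c-1/\Sigma$. In that case the society is bistable for $D_T<D<D_R$, and not for $D$ outside $[D_T,D_R]$.
\end{thm}

\begin{pf}
By Proposition~\ref{prop:dyn} it suffices to decide when $D_R>D_T$. By (\ref{eq:budgets}), this happens if and only if $(\delta_c-\mu)\theta(\delta)>\delta_c-\delta$ for some $\delta\in[\mu,\delta_c]$. That inequality fails at $\delta=\delta_c$ and for $\delta<\mu$, so the condition is $(\delta_c-\mu)\Sigma>1$.
\end{pf}

The well-mixed counterparts are $\theta=1-\delta/\lambda$, $\delta_c=\lambda$ and $\Sigma=1/\lambda$, for which the criterion reads $\mu<0$. The model of MMN thus lies exactly on the boundary. Every lattice $\ZZ^d$ lies strictly on the side of hysteresis.

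\begin{thm}\label{thm:alld}
In every dimension $d$ there is hysteresis if $0<\mu\le\lambda/(16d^2)$. Moreover $D_R/D_T\le\lambda/\delta_c$ for all $\mu\in(0,\delta_c)$, and $D_R/D_T\to\lambda/\delta_c>1$ as $\mu\to0$.
\end{thm}

\begin{pf}
Let $\mu<\lambda/4$, $z=\sqrt{\mu/\lambda}$ and $\delta=\lambda z(1-z)\in[\mu,\lambda/4]$. By (\ref{eq:HL}), $1-\theta(\delta)\le z$, and therefore
\begin{equation}\label{eq:lowerDR}
D_R\ge(\delta-\mu)/z=\lambda-2\sqrt{\lambda\mu}.
\end{equation}
If $\mu\le\lambda/(16d^2)$, this is at least $\lambda(1-1/(2d))\ge\delta_c>D_T$. In the other direction, $1-\theta(\delta)\ge\delta/\lambda$ gives $D_R\le\lambda(1-\mu/\delta_c)=\lambda D_T/\delta_c$. The limit follows from this and (\ref{eq:lowerDR}).
\end{pf}

The mechanism is simple. A few cheaters form clusters and waste much of their influence on each other, which lowers the maintenance budget from $\lambda-\mu$ to $\delta_c-\mu$. In a collapsed society almost every payer is surrounded by cheaters, so for small $\mu$ the rescue budget stays close to its well-mixed value.

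\begin{rem}\label{rem:high}
For sufficiently large $d$ it is known that $\theta(\delta)\le C(\delta_c-\delta)$~\cite{BW,Sakai01}. Then $\Sigma<\infty$, and there is no hysteresis when $\mu$ is close to $\delta_c$.
\end{rem}

\section{The ring: a critical exponent below one}\label{sec:ring}

\begin{thm}\label{thm:beta}
There are absolute constants $c>0$ and $\kappa\in(0,1)$ such that the nearest-neighbour contact process on $\ZZ$ satisfies
\[
\theta(\delta)\ge c\,(1-\delta/\delta_c)^{1-\kappa}\qquad\text{for all }0<\delta<\delta_c .
\]
\end{thm}

In particular $\limsup_{\delta\uparrow\delta_c}\log\theta(\delta)/\log(\delta_c-\delta)<1$. This is what we mean by $\beta<1$; we do not claim that the limit exists. Since the theorem gives $\Sigma=\infty$, Theorem~\ref{thm:crit} has the following consequence.

\begin{cor}[ring]\label{cor:ring}
For $d=1$, policing alone creates hysteresis for every $\mu\in(0,\delta_c)$ and every $\rho>0$.
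\end{cor}

The proof starts from the decomposition of Aizenman and Barsky~\cite{AB}. A surviving cluster has a last bottleneck, from which two disjoint paths continue. Removing one of them gains a factor $\theta$ and leaves a configuration counted by the derivative, so that $\theta\le C\theta\,|\theta'|$. We improve the gain to $\eps^\kappa\theta$, where $\eps=\delta_c-\delta$, by using the order of the two paths. If the left path turns right at many scales, so must the right path, and we remove the right one. If it does not, the left path is itself atypical, and we remove it instead. For unoriented percolation, polynomial improvements of correlation inequalities were obtained by other arguments in~\cite{BN,RT}; those of~\cite{BN} also exploit the shape of arms over many scales.

\subsection{Paths and crossings}

We use the graphical representation on $\ZZ\times\mathbb R$. Each site carries independent Poisson processes of recovery marks, at rate $\delta$, and of arrows to each neighbour, at rate $b=\lambda/2$. Both are called \emph{marks}, and an arrow is located at its tail. An \emph{open path} is a right-continuous step function of time that jumps only along arrows and meets no recovery mark. The set $\xi_t$ consists of the positions at time $t$ of the open paths from $(0,0)$. An event is \emph{increasing} if it is preserved by adding arrows and deleting recovery marks. Positive constants $c,C$ may change from line to line.

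We need three standard tools; see~\cite{LP} for the Poisson results.

\emph{Planarity.} Almost surely no two marks are simultaneous. Hence two open paths that exchange their order must meet, and at a meeting point one may pass from either path to the other. In particular there are a leftmost and a rightmost open path from a given point to a given time, if there is any.

\emph{The Harris--FKG inequality.} Two increasing events, or two decreasing events, are positively correlated.

\emph{Unexplored regions.} Suppose that a rule selects at most one open path $\Gamma$, and that whether $\Gamma=\gamma$ does not depend on the marks in a region $R_\gamma$. Then, given $\Gamma=\gamma$ and the marks outside $R_\gamma$, the marks in $R_\gamma$ have their original law. This is the multivariate Mecke formula applied to the arrows of $\Gamma$. It applies to a leftmost path, with $R_\gamma$ the region strictly to its right: if a competitor $\gamma'$ passes somewhere to the left of $\gamma$, so does the open path $\min(\gamma,\gamma')$, which avoids $R_\gamma$. The same holds for rightmost paths, with the sides exchanged.

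A \emph{vertical crossing} of a space--time box is an open path in the box from its bottom to its top. A \emph{left--right crossing} is an open path in the box from its left side to its right side, and right--left crossings are defined likewise. Let $V(m,t)$ and $H(m,t)$ be the probabilities of a vertical and of a left--right crossing of $[0,m]\times[0,t]$.

\begin{prop}\label{prop:box}
There are integers $w_k\ge2$ and times $t_k>0$, for $k\ge1$, with $4w_k\le w_{k+1}\le Cw_k$ and $6t_k\le t_{k+1}\le Ct_k$, such that at $\delta=\delta_c$
\begin{equation}\label{eq:box}
\begin{aligned}
V(w_k,6t_k)&\ge c,\qquad & H(4w_k,t_k)&\ge c,\\
V(4w_k,t_k)&\le1-c,\qquad & H(w_k-1,6t_k)&\le1-c .
\end{aligned}
\end{equation}
\end{prop}

This is the box-crossing property of~\cite{DTT}, where it is proved for oriented percolation and its extension to the contact process is announced. Appendix~\ref{app:box} gives a proof in continuous time along the same lines.

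For the rest of this section let $\delta=\delta_c-\eps$, with $\eps>0$ small. Adding recovery marks at rate $\eps$ changes each probability in (\ref{eq:box}) by at most $30\eps w_kt_k$. Hence (\ref{eq:box}) holds at $\delta$, with $c/2$ in place of $c$, for
\begin{equation}\label{eq:n}
1\le k\le n:=\lfloor c_1\log(1/\eps)\rfloor,
\end{equation}
where $c_1>0$ is a constant. No constant below depends on $\eps$.

\subsection{The cost of prescribing turns}

Let $\gamma$ be a path starting at time $0$ in $O=\{-1,0,1\}$. Stop it when it first reaches $\pm3w_k$ or time $4t_k$. We say that $\gamma$ \emph{turns right at scale $k$} if its position is then $\ge0$, and \emph{turns left} if it is $\le0$.

If $\gamma\le\gamma'$ and $\gamma$ turns right at scale $k$, so does $\gamma'$. Indeed, $\gamma'$ cannot reach $-3w_k$ before $\gamma$ is stopped. By that time either $\gamma'$ has reached $3w_k$, or the time is $4t_k$ and $\gamma'\ge0$.

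Fix $T\ge6t_n$. For $S\subset\{1,\dots,n\}$, let $E_S$ be the event that some open path from $O\times\{0\}$ to time $T$ turns right at every scale in $S$.

\begin{lem}\label{lem:turn}
There is a constant $q<1$, independent of $T$ and $S$, such that $\PP(E_S)\le3q^{|S|}\theta_T$. The same bound holds for left turns.
\end{lem}

\begin{pf}
Clearly $\PP(E_\emptyset)\le3\theta_T$. Let $k=\max S$ and $S'=S\setminus\{k\}$. Since $E_S\subset E_{S'}$, it suffices to show that $\PP(E_{S'}\setminus E_S)\ge c\,\PP(E_S)$. Write $w=w_k$ and $t=t_k$. Turns at scales below $k$ are decided before a path leaves $(-w,w)\times[0,t)$.

Let $I$ be the event that some open path from $O\times\{0\}$ reaches $\pm2w$ or time $2t$, where we stop it, and turns right at every scale in $S'$. It depends only on the marks in $(-2w,2w)\times[0,2t]$. Let $J$ be the event that some open path runs from $[-w,w]\times\{5t\}$ to time $T$.

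\emph{Step 1: an upper bound.} On $E_S$ the event $I$ occurs, and the path passes at time $5t$ through an interval $[(2i-1)w,(2i+1)w]$ with $i\in\ZZ$. If $|i|\ge2$, it has by then crossed $2|i|-3$ consecutive strips of width $w$ outside $(-2w,2w)$. Each such crossing has probability at most $1-c$. These crossings, the event $I$ and the connection from the interval to time $T$ depend on disjoint sets of marks. By translation invariance,
\begin{equation}\label{eq:up}
\PP(E_S)\le\PP(I)\,\PP(J)\sum_{i\in\ZZ}(1-c)^{\max(2|i|-3,\,0)}\le C\,\PP(I)\,\PP(J).
\end{equation}

\emph{Step 2: a connection on the left.} Let $G^+$ be the event that the following seven crossings exist:
\begin{itemize}
\item a vertical crossing of $[-2w,-w]\times[0,6t]$, the left pillar;
\item vertical crossings of $[w,2w]\times[0,3t]$ and of $[w,2w]\times[4t,6t]$, the lower and upper right pillars;
\item right--left crossings of $[-2w,2w]$ during $[t,2t]$ and during $[2t,3t]$;
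\item left--right crossings of $[-2w,2w]$ during $[4t,5t]$ and during $[5t,6t]$.
\end{itemize}
We claim that $I\cap J\cap G^+\subset E_{S'}$.

Follow a path $\gamma$ that realizes $I$. If it meets the left pillar, pass to that pillar. If it meets the lower right pillar, follow the latter, and then the crossing during $[2t,3t]$, to the left pillar. If it meets neither, it stays between them until time $2t$, and the crossing during $[t,2t]$ leads from $\gamma$ to the left pillar. In each case we reach the left pillar by time $3t$. We leave $\gamma$ outside $(-w,w)\times[0,t)$, so the turns at the scales in $S'$ are unchanged.

The crossing during $[4t,5t]$ leads from the left pillar to the upper right pillar, so both are reached by time $5t$. Let $\pi$ realize $J$. If $\pi$ meets one of these pillars during $[5t,6t]$, we pass to $\pi$ there. Otherwise $\pi$ stays between them, and the crossing during $[5t,6t]$ leads from the left pillar to $\pi$. This proves the claim.

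\emph{Step 3: a barrier on the right.} Let $G^-$ be the event that there is
\begin{itemize}
\item no left--right crossing of $[2w+1,3w]\times[0,4t]$;
\item no vertical crossing of $[-w+1,3w]\times[3t,4t]$;
\item no left--right crossing of $[-w+1,0]\times[3t,4t]$.
\end{itemize}
The first condition prevents an open path from $O\times\{0\}$ from reaching $3w$ by time $4t$. The other two then prevent it from having a position $\ge0$ at time $4t$. So on $G^-$ no such path turns right at scale $k$, and $E_S$ fails.

The event $G^-$ depends only on the marks in $[2w+1,3w]\times[0,4t]$ and $[-w+1,3w]\times[3t,4t]$. It is therefore independent of $I\cap J\cap G^+$. By the Harris--FKG inequality and (\ref{eq:box}),
\[
\PP(E_{S'}\setminus E_S)\ge\PP(G^-)\,\PP(I\cap J\cap G^+)\ge c\,\PP(I)\,\PP(J).
\]
Together with (\ref{eq:up}) this is the required inequality. Left turns follow by reflection.
\end{pf}

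\subsection{Two disjoint paths}

Write $A\to T$ if some open path runs from $A\times\{0\}$ to time $T$. For neighbours $x,x'$, let $Y_T(x,x')$ be the event that there are disjoint open paths from $(x,0)$ and $(x',0)$ to time $T$.

\begin{lem}\label{lem:two}
There is $\kappa\in(0,1)$ such that, for every $T\ge6t_n$ and every decreasing event $B$,
\[
\PP\bigl(B\cap Y_T(x,x')\bigr)\le C\eps^\kappa\,\theta_T\,\bigl[\PP(B,\ x\to T)+\PP(B,\ x'\to T)\bigr].
\]
\end{lem}

\begin{pf}
We may take $x=0$ and $x'=1$. Since $\sum_{j\le\alpha n}\binom nj\le(e/\alpha)^{\alpha n}$, we can fix $\alpha\in(0,1/2)$, independently of $n$, such that
\[
q^{(1-\alpha)n}\sum_{j\le\alpha n}\binom nj\le q^{\alpha n}.
\]
Let $\Gamma_0$ be the leftmost open path from $(0,0)$ to time $T$, and $\Gamma_1$ the rightmost one from $(1,0)$. On $Y_T(0,1)$ both exist and $\Gamma_0<\Gamma_1$ at all times. Let $S$ be the set of scales $k\le n$ at which $\Gamma_0$ turns right. We split the event according to the size of $S$.

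\emph{Case $|S|\ge\alpha n$.} Condition on $\Gamma_0$ and on the marks outside the region strictly to its right. The remaining marks have their original law, and they must contain an open path from $(1,0)$ to time $T$ strictly to the right of $\Gamma_0$. Such a path turns right at every scale in $S$. By Lemma~\ref{lem:turn}, it exists with conditional probability at most $3q^{\alpha n}\theta_T$. Its existence is increasing in the remaining marks, whereas $B$ is decreasing. By the Harris--FKG inequality, this case contributes at most $3q^{\alpha n}\theta_T\,\PP(B,\ 0\to T)$.

\emph{Case $|S|<\alpha n$.} Now there is an open path from $(0,0)$ to time $T$, strictly to the left of $\Gamma_1$, that turns left at all but at most $\alpha n$ of the $n$ scales. We retain only this information, and condition on $\Gamma_1$ and on the marks outside the region strictly to its left. The existence of such a path is increasing in the remaining marks. By Lemma~\ref{lem:turn} and a union bound over the exceptional scales, it has conditional probability at most
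\[
3\theta_T\,q^{(1-\alpha)n}\sum_{j\le\alpha n}\binom nj\le3q^{\alpha n}\theta_T .
\]
As before, this case contributes at most $3q^{\alpha n}\theta_T\,\PP(B,\ 1\to T)$.

Finally, $q^{\alpha n}\le C\eps^\kappa$ for some $\kappa\in(0,1)$, by (\ref{eq:n}).
\end{pf}

\subsection{From the last bottleneck to the slope}

\noindent\textit{Proof of Theorem~\ref{thm:beta}.} For finite $A\subset\ZZ$ let $f_s(A)=\PP(A\to s)$, and write $x'\sim x$ for neighbours. Russo's formula, here the perturbation formula for the semigroup, gives
\begin{equation}\label{eq:russo}
\begin{aligned}
-\partial_\delta\theta_T&=\int_0^T\EE\sum_{x\in\xi_t}\bigl[f_{T-t}(\xi_t)-f_{T-t}(\xi_t\setminus\{x\})\bigr]\,dt,\\
\partial_b\theta_T&=\int_0^T\EE\sum_{x\in\xi_t}\sum_{x'\sim x}\bigl[f_{T-t}(\xi_t\cup\{x'\})-f_{T-t}(\xi_t)\bigr]\,dt .
\end{aligned}
\end{equation}
Multiplying $b$ and $\delta$ by a common factor amounts to multiplying $T$ by it. As $\theta_T$ is nonincreasing in $T$,
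\begin{equation}\label{eq:scale}
b\,\partial_b\theta_T\le-\delta\,\partial_\delta\theta_T .
\end{equation}

Fix $L\ge6t_n$ and let $T>L$. Let $F_T$ be the event that at least two sites of $\xi_{T-L}$ carry no recovery mark during $[T-L,T]$. Since $|\xi_t|\to\infty$ on survival,
\begin{equation}\label{eq:FT}
\liminf_{T\to\infty}\PP(F_T)\ge\theta .
\end{equation}

On $F_T$, the leftmost and rightmost open paths from $(0,0)$ to time $T$ are apart throughout $[T-L,T]$. They separate for the last time at some $t\le T-L$, when one follows an arrow from their common position $x$ to a neighbour $x'$ and the other stays at $x$. So $(x,t)$ and $(x',t)$ have disjoint open paths to time $T$. Moreover, no site of $\xi_{t-}\setminus\{x\}$ is connected to time $T$, because every open path from $(0,0)$ to time $T$ lies between the two extreme ones. Summing over the arrow with the Mecke formula,
\[
\PP(F_T)\le b\int_0^{T-L}\EE\sum_{x\in\xi_t}\sum_{x'\sim x}g_{T-t}(\xi_t,x,x')\,dt,
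\]
where $g_s(A,x,x')=\PP\bigl(A\setminus\{x\}\not\to s,\ Y_s(x,x')\bigr)$.

Apply Lemma~\ref{lem:two} with $B=\{A\setminus\{x\}\not\to s\}$. For $x\in A$ we have
\begin{align*}
\PP(B,\ x\to s)&=f_s(A)-f_s(A\setminus\{x\}),\\
\PP(B,\ x'\to s)&\le f_s(A\cup\{x'\})-f_s(A\setminus\{x\}).
\end{align*}
Hence, for $s\ge L$,
\[
g_s(A,x,x')\le C\eps^\kappa\theta_L\Bigl(2\bigl[f_s(A)-f_s(A\setminus\{x\})\bigr]+\bigl[f_s(A\cup\{x'\})-f_s(A)\bigr]\Bigr).
\]
With (\ref{eq:russo}) and (\ref{eq:scale}) this gives
\[
\PP(F_T)\le C\eps^\kappa\,\theta_L\,(4b+\delta)\,(-\partial_\delta\theta_T).
\]
Let $T\to\infty$, using (\ref{eq:FT}), and then $L\to\infty$. Since $\theta_L\to\theta>0$, we obtain
\[
\liminf_{T\to\infty}\bigl(-\partial_\delta\theta_T\bigr)\ge c\,(\delta_c-\delta)^{-\kappa}
\]
for all $\delta<\delta_c$ close enough to $\delta_c$. For such $\delta$, Fatou's lemma yields
\[
\theta(\delta)\ge\liminf_{T\to\infty}\bigl[\theta_T(\delta)-\theta_T(\delta_c)\bigr]\ge c\int_\delta^{\delta_c}(\delta_c-\delta')^{-\kappa}\,d\delta'\ge c\,(\delta_c-\delta)^{1-\kappa}.
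\]
Monotonicity of $\theta$ extends the bound to all $\delta<\delta_c$, with a smaller constant. Because $\theta$ depends on the rates only through $\delta/\delta_c$, the constants in the statement are absolute.\hfill$\square$

\section{Discussion}\label{sec:discussion}

MMN identified two ingredients that together make compliance depend on history: a budget tied to revenue, and an instrument that changes incentives. Our results show that local imitation can replace the second. The first is still needed. With a fixed budget the recovery rate is constant, and by (\ref{eq:dual}) every positive initial density leads to the same long-run density.

\paragraph{Implications for enforcement.} In the lattice model, giving up fines does not guarantee the absence of a tipping point. When drop-out is slow, rescue needs about $\lambda/\delta_c$ times the enforcement strength that maintenance needs. This factor lies between $2d/(2d-1)$ and $4$ by (\ref{eq:HL}), and numerical estimates of the critical point~\cite{MD} put it near $3.30$ on the ring and $1.65$ on the square lattice. The reference rates of MMN, $\lambda=0.1$ and $\mu=0.01$, satisfy $\mu<\lambda/4\le\delta_c$, so Corollary~\ref{cor:ring} covers them on the ring. Theorem~\ref{thm:alld} does not cover them on the square lattice.

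\paragraph{Limitations.} As in~\cite{MMN}, the population size tends to infinity before time does; on a finite torus cheating eventually dies out. We have left out fines, education and spontaneous cheating. The constant $\kappa$ produced by the proof is very small, far from the conjectured value $1-\beta\approx0.72$. The proof of Theorem~\ref{thm:beta} relies on the order of paths on a line. By Theorem~\ref{thm:crit}, Corollary~\ref{cor:ring} extends to dimension $d$ exactly when $\Sigma=\infty$ there. Numerical exponents~\cite{MD} indicate that this is so for $d=2,3$, and we leave the question open.

\section{Conclusions}\label{sec:conclusions}

The absence of hysteresis under policing alone does not survive the passage from a well-mixed population to a lattice. In a large population that imitates nearest neighbours, revenue-financed police create a bistable band in every dimension when drop-out is slow enough, and on a ring at every positive drop-out rate at which police are needed. The second statement is equivalent to the unboundedness of $\theta(\delta)/(\delta_c-\delta)$ for the one-dimensional contact process, which we have proved with a power-law bound.

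\appendix
\section{Box crossing in continuous time}\label{app:box}

We prove Proposition~\ref{prop:box}. The strategy, including the zigzag in Step~1 and the reflection in Step~2 below, is that of~\cite{DTT}.

Write $X\succeq p$ if $X\ge\phi(p)$ for an increasing homeomorphism $\phi$ of $[0,1]$ that does not depend on $m$ or $t$. By the Harris--FKG inequality, an intersection of boundedly many increasing events of probability $\succeq p$ has probability $\succeq p$. The same inequality gives the square-root trick: if a union of $j$ increasing events has probability at least $p$, one of them has probability at least $1-(1-p)^{1/j}$.

\begin{lem}\label{lem:rsw}
Let $m\ge1$ be an integer, $t>0$ and $p=\min\{H(10m,t),V(12m,t)\}$. For each fixed integer $M\ge1$,
\[
V(12m,Mt)\succeq p,\qquad H(Mm,4Mt)\succeq p .
\]
\end{lem}

\begin{pf}
\emph{Step 1: for some $s\in\{t/4,2t\}$, both $H(10m,s)\succeq p$ and $V(12m,4s)\succeq p$.} Divide $[0,t]$ into intervals of length $\tau=t/8$. By the square-root trick, there are $i$ and $j\ge0$ such that, with probability $\succeq p$, a left--right crossing of $[0,10m]$ starts in the $i$th interval and ends in the $(i+j)$th. If $j\le1$, take $s=t/4$.

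If $j\ge2$, require for each $l=0,\dots,64$ a crossing of $[0,10m]$ that starts during $[(l-1)\tau,l\tau]$ and ends during $[(l+j-1)\tau,(l+j)\tau]$, with directions alternating in $l$. This has probability $\succeq p$. Suppose that an open path in the strip joins the start of crossing $0$ to the end of crossing $l$. Crossing $l+1$ starts on the side where this path ends, starts during its lifetime and outlasts it, so the two meet. By induction, an open path in the strip spans $[0,8t]$. Take $s=2t$.

\emph{Step 2: $H(14m,2s)\succeq p$.} Trim the left--right crossings of $[0,10m]\times[s,2s]$ so that they begin with a jump from $0$ to $1$, never return to $0$ and stop on reaching $10m$. Among those that begin last, let $\Gamma$ be the leftmost, a stopped path being regarded as staying at $10m$. Let $[a,a']$ be its time interval. The region $R_\Gamma$, consisting of all points before time $a$ and the points strictly to the right of $\Gamma$ during $[a,a']$, is unexplored. Indeed, a competitor that begins later, or begins at $a$ and passes to the left of $\Gamma$, can be replaced by its minimum with $\Gamma$, which is a competitor avoiding $R_\Gamma$.

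Given $\Gamma$, extend the marks in $R_\Gamma$ by independent marks to a full configuration. By reflection and the square-root trick, with probability at least $1-\sqrt{1-V(12m,2s)}$ this configuration has a vertical crossing $\pi$ of $[-6m,6m]\times[0,2s]$ with $\pi(a)\ge0$. Either $\pi(a)=0$, and one can take the first arrow of $\Gamma$, or $\pi$ meets $\Gamma$ during $[a,a']$. Until then $\pi$ uses only marks in $R_\Gamma$.

So with probability $\succeq p$ the original configuration has an open path that starts at time $0$, stays in $[-6m,6m]$ until time $s$, and reaches $10m$ by time $2s$. This event is increasing. Intersect it with the existence of a left--right crossing of $[-4m,6m]\times[0,s]$. If the two paths meet, together they lead from $-4m$ to $10m$. If not, the first is to the left of the second when the latter starts, and so itself leads from $-4m$ to $10m$.

\emph{Step 3: gluing.} Take vertical crossings of $[0,12m]\times[2js,(2j+4)s]$, and crossings in both directions of $[0,12m]\times[2js,(2j+2)s]$, for boundedly many consecutive $j$. Two successive vertical crossings either meet, or are joined from the first to the second by a horizontal crossing during their common time interval. Hence $V(12m,Mt)\succeq p$ for each fixed $M$.

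Next take left--right crossings of $[2jm,(2j+14)m]\times[2js,(2j+2)s]$ for $0\le j<M$. Successive ones are joined by a vertical crossing of $[(2j+2)m,(2j+14)m]\times[0,2Ms]$. Since $s\le2t$, this gives $H(Mm,4Mt)\succeq p$.
\end{pf}

\noindent\textit{Proof of Proposition~\ref{prop:box}.} Let $\delta=\delta_c$. As $t$ grows, $H(10m,t)$ increases continuously from $0$ to $1$, and $V(12m,t)$ decreases continuously from $1$ to $0$. Choose $t=t(m)$ at which they have a common value $p_m$. We first show that $\eta\le p_m\le1-\eta$ for a constant $\eta>0$.

\emph{Lower bound.} Call a cell $[im,(i+1)m]\times[jt,(j+1)t]$ \emph{active} if some open path starting in it lasts for time $2t$ or moves a distance $22m$. This depends only on the marks in boundedly many nearby cells. Such a path either has range at least $11m$ within one time layer, or spans a whole layer with range less than $11m$. In the first case it crosses horizontally a box of width $10m$ and duration $t$ aligned with the grid. In the second it crosses vertically such a box of width $12m$. So activity implies one of at most $C_0$ increasing events of probability $p_m$, with $C_0$ absolute, and
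\begin{equation}\label{eq:active}
\PP(\text{active})\le1-(1-p_m)^{C_0}.
\end{equation}
An infinite open path visits an infinite connected set of active cells. By a Peierls argument, no such set exists if $\PP(\text{active})$ is below an absolute constant. This probability is continuous in $\delta$, so a small $p_m$ would imply extinction for some $\delta<\delta_c$. Hence $p_m\ge\eta$.

\emph{Upper bound.} Put $\ell=12m$ and $r=144t$. By Lemma~\ref{lem:rsw}, $V(\ell,2r)\succeq p_m$ and $H(3\ell,r)\succeq p_m$. Call $(i,j)$ \emph{good} if $[2i\ell,(2i+1)\ell]\times[jr,(j+2)r]$ has a vertical crossing and if, during $[(j+1)r,(j+2)r]$, there are a left--right crossing of $[2i\ell,(2i+3)\ell]$ and a right--left crossing of $[(2i-2)\ell,(2i+1)\ell]$. An infinite chain of good points with steps $(\pm1,1)$ yields an infinite open path. Goodness has a bounded range of dependence, so such chains exist if its probability exceeds an absolute constant less than one~\cite{LSS}. By continuity in $\delta$, a value of $p_m$ close to $1$ would imply survival for some $\delta>\delta_c$. Hence $p_m\le1-\eta$.

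\emph{Growth of the scales.} By Lemma~\ref{lem:rsw}, $V(12m,6t(m))\ge c$. Using disjoint strips, we can fix an integer $K\ge4$ such that $V(12Km,6t(m))>1-\eta$ for all $m$. Thus $t(Km)\ge6t(m)$. Similarly $H(10Km,40Kt(m))\ge c$, and using disjoint time intervals we find $C$ such that $H(10Km,Ct(m))>1-\eta$. Thus $t(Km)\le Ct(m)$.

Finally set $m=K^k$, $w_k=24m$ and $t_k=384\,t(m)$. The lower bounds in (\ref{eq:box}) follow from Lemma~\ref{lem:rsw}. By (\ref{eq:active}) and the Harris--FKG inequality, with probability at least $c$ all the cells that meet $[0,4w_k]\times[0,6t_k]$ are inactive. Since $w_k-1\ge22m$ and $t_k\ge2t(m)$, this gives the upper bounds.\hfill$\square$

\end{document}
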